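# Parallel scale splitting iteration method for a class of complex symmetric linear systems: the trade-off between shifts and inner accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double-step scale splitting (DSS) method of Zheng, Huang and Peng solves $(W+iT)x=b$ for symmetric positive definite $W$ and $T$. Its convergence theorem assumes exact inner solves, and its convergence factor can be arbitrarily close to 1. We extend it to a parallel scale splitting (PSS) method. One step is a single round of independent solves with at most $p$ real positive definite combinations of $W$ and $T$, each with relative energy-norm error at most $\eta$. We assume only that the numerical range of $W+iT$ excludes 0 and lies in a known sector of angle $\theta<\pi$. With exact solves, the method converges for all distinct shifts. For every $p$ and $\eta\in(0,1)$ we construct shifts giving a factor of at most $C_\theta e^{-\Phi}$, where $\Phi$ is explicit in terms of elliptic integrals. Conversely, every deterministic algorithm that uses matrix–vector products and $k$ such rounds has worst-case relative error at least $c_\theta e^{-kΦ}$ when the dimension is large enough. The PSS factor is therefore optimal up to $C_\theta$. When $p$ is unrestricted, the best asymptotic factor per round is exactly $\eta^{1-\theta/\pi}$.

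*Keywords:* Complex symmetric system; Scale splitting; Inexact solves; Optimal shifts; Lower bound

## 1. Introduction

We are concerned with the linear system

$$\mathscr Ax=b,\qquad \mathscr A=W+iT\in\mathbb C^{n\times n},\tag{1.1}$$

where $W$ and $T$ are real symmetric. We assume that, for known $\varphi\in\mathbb R$ and $\theta\in(0,\pi)$,

$$v^*\mathscr Av\ne0\quad\text{and}\quad|\arg(e^{-i\varphi}v^*\mathscr Av)|\le\theta/2\qquad\text{for all }v\neq0.\tag{1.2}$$

If $W$ and $T$ are positive semidefinite and $W+T$ is positive definite, then (1.2) holds with $\varphi=\pi/4$ and $\theta=\pi/2$. It also holds, for some $\theta<\pi$, if $T$ is positive definite and $W$ is indefinite. Such systems arise in damped vibration problems and in implicit time integration; see [2,8].

Many methods reduce (1.1) to real positive definite systems. Among them are the PMHSS method of Bai, Benzi and Chen [2] and the scale splitting method of Hezari, Salkuyeh and Edalatpour [3]. Zheng, Huang and Peng [1] combined two scale splittings into the following scheme, which was also studied by Salkuyeh [4].

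**Method 1.1** (*The DSS iteration method*). *Given $\alpha>0$ and $x_0\in\mathbb C^n$, compute for $k=0,1,\dots$*

$$\begin{cases}(\alpha W+T)x_{k+\frac12}=i(W-\alpha T)x_k+(\alpha-i)b,\\(\alpha T+W)x_{k+1}=i(\alpha W-T)x_{k+\frac12}+(1-i\alpha)b.\end{cases}$$

For positive definite $W$ and $T$, Theorem 2.1 of [1] shows that the spectral radius of this iteration is

$$\max_{\mu\in sp(W^{-1}T)}\left|\frac{f(\alpha)-f(\mu)}{f(\alpha)+f(\mu)}\right|<1,\qquad f(\mu)=\mu+\frac1\mu .$$

Even for the best $\alpha$, this number tends to 1 as the spectrum spreads over $(0,\infty)$.

Two-parameter variants were developed in [5,6], and [5] gives a sufficient condition for convergence with inexact solves. The best spectrum-independent rates known to us come from real block formulations. For $\theta=\pi/2$, the triangular splitting of [10] has factor at most $1/3$. The PGSOR method [9] and the Chebyshev-accelerated preconditioners of [7,8] have factor at most $3-2\sqrt2$. Each of these steps takes two successive real solves, so the best of these rates is $\sqrt2-1$ per successive solve, even when the solves are exact.

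In this paper we determine how much can be gained from one *round* of independent real solves, with $p$ coefficient matrices and relative tolerance $\eta\in(0,1)$. Let $F(\cdot,\kappa)$ and $K(\kappa)$ be the incomplete and complete elliptic integrals of the first kind with modulus $\kappa$, and let $\kappa'=\sqrt{1-\kappa^2}$. Define $L$, $\kappa\in(0,1)$ and $\Phi$ by

$$L=\log\frac1\eta,\qquad\frac{K(\kappa)}{K(\kappa')}=\frac{\pi p}{2L},\qquad\Phi=L\,\frac{F\big(\frac{\pi-\theta}2,\kappa'\big)}{K(\kappa')}.\tag{1.3}$$

Under (1.2) we obtain the following results.

- A stationary iteration with one round per step converges unconditionally when the solves are exact (Theorem 2.1). With suitable shifts and tolerance $\eta$, its factor is at most $C_\theta e^{-\Phi}$ (Theorem 2.3).
- In large enough dimension, no deterministic algorithm that uses products and $k$ such rounds can guarantee a relative error below $\frac12\sqrt{\cos(\theta/2)}\,e^{-k\Phi}$ (Theorem 3.3). This includes adaptive and Krylov-accelerated algorithms.
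- If $p$ is unrestricted, the optimal worst-case error after $k$ rounds has order $\eta^{k(1-\theta/\pi)}$, uniformly in $k$ and $\eta$ (Corollary 3.4).

The gain over [7–10] lies in the number of successive solves. We do not claim a saving in total arithmetic.

Several ingredients come from earlier work. Parallelization by partial fractions, and its instability for clustered poles, are discussed in [11,12]. Real shifts of Zolotarev type are used for complex frequencies in [13]. The exponent $1-\theta/\pi$ is that of the three-lines theorem, whose role in analytic continuation is explained in [14]. Recovery of bounded scalar analytic functions from inexact values was studied by Osipenko [15,16]. To our knowledge, the trade-off (1.3) for linear systems and the lower bound for any number of rounds are new.

Section 2 presents the method, its convergence and the choice of shifts. Section 3 proves the lower bound. Section 4 gives a numerical illustration, and Section 5 contains concluding remarks.

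## 2. The PSS iteration method

We multiply (1.1) by $e^{-i\varphi}$ and keep the names $\mathscr A$ and $b$. The numbers $e^{\pm i\theta/2}$ form a real basis of $\mathbb C$, so

$$\mathscr A=M(i\theta),\qquad M(z)=e^{-z/2}U+e^{z/2}V,$$

where $U$ and $V$ are real linear combinations of $W$ and $T$. Condition (1.2) says exactly that $U$ and $V$ are positive semidefinite and that $H=U+V$ is positive definite. For $\varphi=\pi/4$ and $\theta=\pi/2$ we have $U=W$ and $V=T$.

For each real *shift* $t$, the matrix $M(t)$ is real and positive definite. Write $\|y\|_M=(y^*My)^{1/2}$. An *$\eta$-solve* of $M(t)y=r$ is any vector $\tilde y$ such that

$$\|\tilde y-M(t)^{-1}r\|_{M(t)}\le\eta\,\|M(t)^{-1}r\|_{M(t)}.\tag{2.1}$$

For complex $r$, it suffices to satisfy (2.1) for the real and imaginary parts separately.

Let $r_k=b-\mathscr Ax_k$. In the original scaling and for $\alpha\ne1$, formula (2.4) of [1] turns the DSS step into

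$$x_{k+1}=x_k+\frac{2\alpha}{1-\alpha^2}\Big[(1+i\alpha)(\alpha W+T)^{-1}-(\alpha+i)(\alpha T+W)^{-1}\Big]r_k .$$

Thus DSS combines two independent solves, with shifts $\pm\log\alpha$. We allow more shifts and choose new weights. For distinct real $t_1,\dots,t_p$, put

$$B(z)=\prod_{j=1}^p\tanh\frac{z-t_j}4,\qquad R=\frac12\Big(B+\frac1B\Big),\qquad\beta=|B(i\theta)|,\qquad\omega=R(i\theta).\tag{2.2}$$

We have $|B|<1$ in the strip $|\operatorname{Im}z|<\pi$ and $|B|=1$ on its boundary. Hence $0<\beta<1$ and $\omega\neq\pm1$. Set

$$d_\pm=|\omega\pm1|,\quad u_\pm=\frac{\omega\pm1}{d_\pm},\quad\gamma=\frac{\bar u_++\bar u_-}{d_++d_-},\quad c_j=\frac{\gamma}{4B'(t_j)\sinh\frac{i\theta-t_j}2}.\tag{2.3}$$

Here $R$ is a classical Chebyshev–Markov rational function, and $\gamma$ is the Richardson parameter for a segment [17].

**Method 2.1** (*The PSS iteration method*). *Given distinct real shifts $t_1,\dots,t_p$ and $x_0\in\mathbb C^n$, do the following for $k=0,1,\dots$. Compute independent $\eta$-solves $y_j$ of*

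$$M(t_j)y=b-\mathscr Ax_k,\qquad j=1,\dots,p,$$

*and set $x_{k+1}=x_k+\sum_jc_jy_j$.*

With exact solves, the iteration matrix is $\mathscr L=I-\sum_jc_jM(t_j)^{-1}\mathscr A$.

**Theorem 2.1.** *Assume (1.2), and let $0\le\eta<1$. For any distinct real shifts, Method 2.1 satisfies $\|x_{k+1}-x\|_H\le q\|x_k-x\|_H$, where*

$$q=\rho\,(1+\eta\Lambda),\qquad\rho=\frac{2\beta}{1+\beta^2}<1,\qquad\Lambda=\frac1{2\sin\theta}\sum_{j=1}^p\frac1{|B'(t_j)|}.\tag{2.4}$$

*In particular, with exact solves the method converges for every choice of distinct shifts and every initial guess.*

**Proof.** A real congruence takes $H$ to $I$ and $V$ to a diagonal matrix with entries $\lambda\in[0,1]$. It takes $M(z)$ to the diagonal matrix with entries $m_\lambda(z)=(1-\lambda)e^{-z/2}+\lambda e^{z/2}$. For $0<\lambda<1$, the function $m_\lambda$ is a multiple of $\sinh\frac{z-\zeta}2$, where $\zeta=\log\frac{1-\lambda}\lambda+i\pi$.

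We claim that, identically in $\zeta$,

$$\sum_jc_j\frac{\sinh\frac{i\theta-\zeta}2}{\sinh\frac{t_j-\zeta}2}=\gamma\big(\omega-R(\zeta)\big).$$

Since $B(\zeta+2\pi i)=1/B(\zeta)$, both sides are rational functions of $e^\zeta$. They are finite at $e^\zeta=0$ and $e^\zeta=\infty$, and their only poles are simple poles at the points $e^{t_j}$. Both have residue $-\gamma/(2B'(t_j))$ at $\zeta=t_j$, and both vanish at $\zeta=i\theta$. This proves the claim.

On the line $\operatorname{Im}\zeta=\pi$ we have $R(\zeta)\in[-1,1]$. The cases $\lambda=0,1$ follow by continuity, so convexity gives

$$\|\mathscr L\|_H\le\max_\pm|1-\gamma(\omega\pm1)|.$$

From $R\pm1=(B\pm1)^2/(2B)$ we get $d_++d_-=2/\rho$. Since $d_+u_+-d_-u_-=2$, it follows that $1-\gamma(\omega\pm1)=\mp\rho\,\bar u_\mp$. Hence $\|\mathscr L\|_H\le\rho$. Also $|\gamma|\le\rho$.

It remains to bound the inner errors. We have $M(t)\succeq e^{-|t|/2}H$ and $|m_\lambda(i\theta)|\le1$. Therefore (2.1) gives

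$$\|y_j-M(t_j)^{-1}r_k\|_H\le\eta e^{|t_j|/2}\|r_k\|_{H^{-1}}\le\eta e^{|t_j|/2}\|x_k-x\|_H .$$

Moreover,

$$2\Big|\sinh\frac{i\theta-t}2\Big|=e^{|t|/2}\,|1-e^{-|t|+i\theta}|\ge e^{|t|/2}\sin\theta .$$

Thus $\sum_j|c_j|e^{|t_j|/2}\le\rho\Lambda$, and (2.4) follows. □

**Remark.** With exact solves, two shifts already improve on the optimal factor in [1, Corollary 2.2]. That factor is $(\sqrt\chi-1)/(\sqrt\chi+1)$, where $\chi=\max f/\min f$ on $[\mu_{\min},\mu_{\max}]$. Suppose $\mu_{\min}<\mu_{\max}$ and take $\theta=\arctan\mu_{\max}-\arctan\mu_{\min}$. The identities $f(\tan\psi)=2/\sin2\psi$ and $\sin(y-\theta)+\sin(y+\theta)=2\sin y\cos\theta$ give

$$\chi\ge\frac1{\cos\theta}>\frac1{\cos^4(\theta/2)}.$$

The DSS factor therefore exceeds $\sin^2(\theta/2)/(1+\cos^2(\theta/2))$, which is the limit of $\rho$ as $t_1,t_2\to0$.

Clustering the shifts at 0 decreases $\rho$ but makes $\Lambda$ unbounded. To balance the two effects we introduce the Green potential of a positive measure $\sigma$ on $\mathbb R$:

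$$g(z)=-\log\Big|\tanh\frac z4\Big|,\qquad G\sigma(z)=\int g(z-t)\,d\sigma(t).$$

On the real line $g$ is even and positive. On $(0,\infty)$ it is convex and decreases exponentially. For real $t$,

$$g(i\theta-t)=\frac12\log\frac{\cosh(t/2)+\cos(\theta/2)}{\cosh(t/2)-\cos(\theta/2)}\le g(t).\tag{2.5}$$

The left side decreases in $|t|$ from its maximum $g_0=\log\cot(\theta/4)$.

The measure in the next lemma is a multiple of the Green equilibrium measure of an interval [18]. We verify the properties that we need directly.

**Lemma 2.2.** *Let $L,\kappa,\Phi$ be given by (1.3), and define $a>0$ by $\tanh(a/2)=\kappa$.*

1. *There is an absolutely continuous measure $\nu_*$ on $[-a,a]$, of mass $p$, with $G\nu_*=L$ on $[-a,a]$ and $G\nu_*(i\theta)=\Phi$.*
2. *If a positive measure $\sigma$ on $\mathbb R$ has mass at most $p$ and $G\sigma\le L$ on $\mathbb R$, then $G\sigma(i\theta)\le\Phi$.*
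3. *For fixed $p$ we have $\Phi\to pg_0$ as $\eta\to0$. For all $p$ and $\eta$,*
$$\Big(1-\frac\theta\pi\Big)L-\Phi\ \asymp\ L\,e^{-\pi^2p/(2L)},\tag{2.6}$$
*where the implied positive constants depend only on $\theta$.*

**Proof.** Put $d=\sinh(a/2)=\kappa/\kappa'$, $u=\sinh(t/2)$ and $\xi=\sinh(z/2)$, where $z=x+iy$ and $0<y<\pi$. Suppose $d\sigma=\varrho(u)\,dt$ on $[-a,a]$ with $\varrho$ even. Pairing $t$ with $-t$ gives

$$(\partial_x-i\partial_y)G\sigma=-\int_{-a}^a\frac{\varrho(u)\,dt}{2\sinh\frac{z-t}2}=-\int_{-d}^d\frac{\varrho(u)\,du}{\xi-u}.\tag{2.7}$$

The two densities used below belong to $L^{3/2}$, so their potentials are continuous up to the real line. We take the branch $\sqrt{\xi^2-d^2}\sim\xi$ at infinity.

(1) Let

$$I(y)=\int_y^\pi\frac{d\psi}{\sqrt{d^2+\sin^2(\psi/2)}}=2\kappa'F\Big(\frac{\pi-y}2,\kappa'\Big),\qquad d\nu_*=\frac{L\,dt}{\pi I(0)\sqrt{d^2-u^2}}.$$

The substitution $u=d\cos\psi$ shows that the mass of $\nu_*$ is $4L\kappa'K(\kappa)/(\pi I(0))=p$.

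For $\nu_*$, the right side of (2.7) equals $-L/\big(I(0)\sqrt{\xi^2-d^2}\big)$. Its boundary values on $(-a,a)$ are imaginary, so $G\nu_*$ is constant on $[-a,a]$. Integrating along the imaginary axis from $G\nu_*(i\pi)=0$ gives $G\nu_*(iy)=LI(y)/I(0)$. Now take $y=0$ and $y=\theta$.

(2) Put $s=\sin(\theta/2)$, and define a positive measure on $[-a,a]$ by

$$d\tau=\frac{c\sqrt{d^2-u^2}}{\pi(u^2+s^2)}\,dt,\qquad c=\frac{s\cos(\theta/2)}{2\sqrt{d^2+s^2}}.$$

We use partial fractions and the formula $\int_{-d}^d\frac{\sqrt{d^2-u^2}}{\pi(\xi-u)}du=\xi-\sqrt{\xi^2-d^2}$. For $\tau$, the right side of (2.7) is then

$$\frac{c\sqrt{\xi^2-d^2}-\frac12\xi\cos(\theta/2)}{\xi^2+s^2}.$$

For real $x$, let $D(x)=g(i\theta-x)-G\tau(x)$. By (2.5), the first term has derivative $-\frac12\xi\cos(\theta/2)/(\xi^2+s^2)$. Hence

$$D'(x)=-\frac{c\operatorname{Re}\sqrt{\xi^2-d^2}}{\xi^2+s^2}.$$

So the even function $D$ equals a constant $D_0$ on $[-a,a]$ and decreases to 0 on $[a,\infty)$. In particular $0\le D\le D_0$. By Tonelli's theorem,

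$$G\sigma(i\theta)=\int D\,d\sigma+\int G\sigma\,d\tau\le D_0\,p+L\,\tau(\mathbb R).$$

Equality holds for $\sigma=\nu_*$, so the right side equals $\Phi$.

(3) As $p/L\to0$ we have $a\to0$, and (1) gives $\Phi/p\to g_0$.

The quotient of the two sides of (2.6) is a continuous function of $p/L$. It is positive because the integrand of $I$ is strictly decreasing, and it tends to $1-\theta/\pi$ as $p/L\to0$. As $p/L\to\infty$, the standard expansions

$$\frac\Phi L=1-\frac\theta\pi-\frac{\sin\theta}{4\pi}\kappa'^2+O(\kappa'^4),\qquad\kappa'^2\sim16\,e^{-\pi K(\kappa)/K(\kappa')}$$

show that it tends to $4\sin\theta/\pi$. It is therefore bounded above and below by positive constants. □

We now obtain the shifts by discretizing a damped version of $\nu_*$.

**Theorem 2.3.** *Assume (1.2). For every $p\ge1$ and $\eta\in(0,1)$ there is a set of at most $p$ distinct real shifts, depending only on $p$ and $\eta$, for which the factor in (2.4) satisfies*

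$$q\le C_\theta\,e^{-\Phi}.$$

*The constant $C_\theta$ depends only on $\theta$.*

**Proof.** Let $\nu_0=\nu_*/L$. Since $G\nu_0=1$ on $[-a,a]$, every interval of length 1 has $\nu_0$-mass at most $1/g(1)$. The function $|t|g(t)$ is bounded and decays exponentially. Hence there is an absolute constant $C_0$ with

$$\int|x-t|\,g(x-t)\,d\nu_0(t)\le C_0\qquad\text{for all }x\in\mathbb R.$$

Define $d\nu=(L-|t|)_+\,d\nu_0$. We use (2.5) and the inequality $(L-|t|)_+\le L-|x|+|x-t|$, valid for $|x|\le L$. They give

$$G\nu(i\theta)\ge\Phi-C_0,\qquad G\nu(x)\le L-|x|+C_0\quad(x\in\operatorname{supp}\nu).\tag{2.8}$$

Let $p'=\lfloor\nu(\mathbb R)\rfloor\le p$. If $p'=0$, then $\Phi\le C_0+g_0$. The single shift $0$ gives $q\le1+2/\sin\theta$, which suffices.

Otherwise, starting from the left end of $\operatorname{supp}\nu$, cut off consecutive intervals $J_1,\dots,J_{p'}$ of $\nu$-mass 1. Take their centroids as shifts:

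$$t_j=\int_{J_j}t\,d\nu(t).$$

The function $t\mapsto g(i\theta-t)$ has maximum $g_0$ and total variation $2g_0$, and the unused mass is less than 1. Hence

$$\log\frac1\beta=\sum_jg(i\theta-t_j)\ge G\nu(i\theta)-3g_0\ge\Phi-C_0-3g_0.\tag{2.9}$$

Let $\ell_j$ be the length of $J_j$. For $l\ne j$ the function $t\mapsto g(t_j-t)$ is convex on $J_l$, and on $J_j$ it is at least $g(\ell_j)$. Jensen's inequality gives

$$\sum_{l\ne j}g(t_j-t_l)\le G\nu(t_j)-g(\ell_j).$$

Together with (2.8), this yields

$$\frac\eta{|B'(t_j)|}=4\eta\exp\sum_{l\ne j}g(t_j-t_l)\le4\tanh(\ell_j/4)\,e^{C_0-|t_j|}\le\min(\ell_j,4)\,e^{C_0-|t_j|}.$$

The interval $J_j$ has a subinterval of length $\min(\ell_j,4)$ that contains $t_j$. The last expression is therefore at most $e^{C_0+4}\int_{J_j}e^{-|t|}dt$. Summing over $j$ gives $\eta\Lambda\le e^{C_0+4}/\sin\theta$. Since $\rho\le2\beta$, the theorem follows from (2.9). □

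By Lemma 2.2(3), $e^{-\Phi}$ passes from $\tan^p(\theta/4)$ for very accurate solves to $\eta^{1-\theta/\pi}$ for many shifts.

## 3. Optimality of the convergence factor

An *algorithm of type $(k,p,N)$* is a deterministic procedure that receives $n,\theta,\eta,b$ and returns $\tilde x\in\mathbb C^n$. It learns about $U$ and $V$ through at most $N$ queries of two kinds:

- A *product* with $r\in\mathbb R^n$ returns $Ur$ and $Vr$ exactly.
- A *solve* with $t\in\mathbb R$ and $r\in\mathbb R^n$ returns some real vector satisfying (2.1).

The solves form at most $k$ rounds. The pairs $(t,r)$ of a round are fixed before any of them is answered, and they contain at most $p$ different shifts. Products may be made one after another before, between and after the rounds. Otherwise, the queries and the output are arbitrary functions of the earlier answers.

Taking $k$ PSS steps is an algorithm of this type. For $\theta=\pi/2$ the model allows solves with every combination of $W$ and $T$ with positive coefficients. It thus includes DSS, PGSOR and their flexible Krylov accelerations.

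For $|\operatorname{Im}s|<\pi$, define

$$h_s(z)=\frac{\sinh\frac{z-s}4}{\cosh\frac{z-\bar s}4}.$$

The map $w=e^{z/2}$ takes the strip $|\operatorname{Im}z|<\pi$ onto the right half-plane. In this variable, $h_s$ is a unimodular multiple of the Blaschke factor $(w-e^{s/2})/(w+e^{\bar s/2})$.

**Lemma 3.1.** *Let $0<\eta<1$, and let $S$ be a set of $p'$ real points with $1\le p'\le p$. There are $s_1,\dots,s_{p'}$ in the strip such that $h=\prod_lh_{s_l}$ satisfies $|h|=\eta$ on $S$ and $|h(i\theta)|\ge e^{-\Phi}$.*

**Proof.** Let $B$ be the product (2.2) with zero set $S$. Then

$$\Psi=\frac{B^2+\eta^2}{1+\eta^2B^2}$$

is a Blaschke product of degree $2p'$ in $w$. For real $z$ it is real and at least $\eta^2$, with equality on $S$. Its zeros in the strip are therefore nonreal and occur in conjugate pairs. Let $s_1,\dots,s_{p'}$ be those with negative imaginary part, counted with multiplicity. On the real line $|h_{\bar s}|=|h_s|$, so $|h|^2=\Psi$ there. Thus $|h|\ge\eta$ on $\mathbb R$, with equality on $S$.

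Fix $z$ with $0<\operatorname{Im}z<\pi$. The function $s\mapsto-\log|h_s(z)|$ is bounded and harmonic for $-\pi<\operatorname{Im}s<0$, and it is continuous up to the boundary. It vanishes on $\operatorname{Im}s=-\pi$ and equals $g(z-s)$ for real $s$. Hence it equals $G\sigma_s(z)$, where $\sigma_s$ is the restriction to $\mathbb R$ of the harmonic measure of this lower strip at $s$.

The measure $\sigma=\sum_l\sigma_{s_l}$ has mass at most $p$, and $G\sigma=-\log|h|$ for $0<\operatorname{Im}z<\pi$. By Fatou's lemma, $G\sigma\le-\log|h|\le L$ on $\mathbb R$. Lemma 2.2(2) now gives $-\log|h(i\theta)|\le\Phi$. □

Next we build a tridiagonal pencil whose solutions decay by the factors $h_s$. Put

$$E_s(z)=\frac1{\cos(\operatorname{Im}s/2)}\begin{pmatrix}\cosh\frac{z-\operatorname{Re}s}2&\sinh\frac{z-\bar s}2\\[2pt]\sinh\frac{z-s}2&\cosh\frac{z-\operatorname{Re}s}2\end{pmatrix}.$$

For real $s$, this is a scaled form of the impedance-preserving midpoint element used in [19]. The addition formulas give

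$$E_s\begin{pmatrix}1\\-h_s\end{pmatrix}=\begin{pmatrix}1\\h_s\end{pmatrix},\qquad E_s\begin{pmatrix}-h_{\bar s}\\1\end{pmatrix}=\begin{pmatrix}h_{\bar s}\\1\end{pmatrix}.\tag{3.1}$$

Given $s_1,\dots,s_m$ in the strip, place $E_{s_l}(z)$ on the indices $(l-1,l)$ and add these matrices. Then delete the rows and columns $0$ and $m$. The result is a tridiagonal matrix

$$\widehat M(z)=e^{-z/2}\widehat U+e^{z/2}\widehat V.$$

The coefficients of $e^{\pm z/2}$ in $E_s$ are Hermitian, positive semidefinite and of rank one, with positive diagonal entries. A null vector of $\widehat U$ or $\widehat V$, extended by $y_0=0$, must therefore vanish entry by entry. So $\widehat U$ and $\widehat V$ are Hermitian positive definite.

For $0\le j\le l\le m$, write

$$P_{jl}=\prod_{j<\nu\le l}(-h_{s_\nu}),\qquad\widetilde P_{jl}=\prod_{j<\nu\le l}(-h_{\bar s_\nu}),\qquad Q_{jl}=P_{jl}\widetilde P_{jl}.$$

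**Lemma 3.2.** *Let $|\operatorname{Im}z|<\pi$ and $\Gamma=\widehat M(z)^{-1}$.*

1. *For $0<j\le l<m$,*
$$\Gamma_{lj}=P_{jl}\,\frac{(1-Q_{0j})(1-Q_{lm})}{2(1-Q_{0m})}.\tag{3.2}$$
*In particular, $\Gamma_{ll}\le1/2$ for real $z$.*
2. *Let $t$ be real, let $0<j<l<m$, and let $r$ be supported on the indices $\le j$. Let $y=\widehat M(t)^{-1}r$. Let $\tilde y$ be the solution of the leading subsystem of order $l-1$, padded with zeros. Then*
$$\|y-\tilde y\|_{\widehat M(t)}\le|P_{jl}(t)|\,\|y\|_{\widehat M(t)}.$$

**Proof.** (1) Fix $j$ and define

$$y_l=\begin{cases}(1-Q_{0j})(P_{jl}-P_{jm}\widetilde P_{lm}),&l\ge j,\\(1-Q_{jm})(\widetilde P_{lj}-\widetilde P_{0j}P_{0l}),&l\le j.\end{cases}$$

The two expressions agree at $l=j$, and $y_0=y_m=0$. By (3.1), the contributions of adjacent elements cancel in every row of $\widehat My$ except row $j$. That row equals

$$(1-Q_{0j})(1+Q_{jm})+(1-Q_{jm})(1+Q_{0j})=2(1-Q_{0m}).$$

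This proves (3.2). For real $z$ we have $Q_{jl}=|P_{jl}|^2\in[0,1]$, and the bound on $\Gamma_{ll}$ follows.

(2) The vector $\widehat M(t)(y-\tilde y)$ is supported at the index $l$, and $\tilde y_l=0$. Hence $y-\tilde y=(y_l/\Gamma_{ll})\Gamma e_l$, whose squared energy norm is $|y_l|^2/\Gamma_{ll}$.

By (3.2), $\Gamma_{l\nu}=\Gamma_{lj}\Gamma_{j\nu}/\Gamma_{jj}$ for $\nu\le j$. Thus $y_l=\Gamma_{lj}y_j/\Gamma_{jj}$. The Cauchy–Schwarz inequality gives $|y_j|^2\le\Gamma_{jj}\|y\|^2_{\widehat M(t)}$. The squared relative error is therefore at most

$$\frac{|\Gamma_{lj}|^2}{\Gamma_{jj}\Gamma_{ll}}=|P_{jl}|^2\,\frac{1-Q_{0j}}{1-Q_{0l}}\cdot\frac{1-Q_{lm}}{1-Q_{jm}}\le|P_{jl}|^2.\qquad\square$$

The following proof combines these lemmas with the resisting oracle technique of Nemirovsky [20].

**Theorem 3.3.** *Let $\theta\in(0,\pi)$, $\eta\in(0,1)$ and $k,p,N\ge1$. Let $n$ be even and sufficiently large in terms of $N$ and $\theta$. For every algorithm of type $(k,p,N)$ there are real symmetric positive definite $U,V$ of order $n$, a real $b\ne0$, and admissible answers to its queries, such that*

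$$\|\tilde x-x\|_H\ge\tfrac12\sqrt{\cos(\theta/2)}\;e^{-k\Phi}\,\|x\|_H .$$

**Proof.** Choose an integer $J$ with $\tan^{2J}(\theta/4)\le1/50$. Choose a real $s_*$ so large that $|h_{s_*}(i\theta)|^{2N+2}\ge2/3$. Let $n=2n'$ with $n'\ge2J+2N+1$.

*Passing to Hermitian matrices.* For $x=(x';x'')\in\mathbb C^{2n'}$, put $x^\pm=x'\pm ix''$. A Hermitian matrix $X_c=X'+iX''$ of order $n'$ corresponds to the real symmetric matrix

$$X=\begin{pmatrix}X'&-X''\\X''&X'\end{pmatrix}.$$

We have $(Xx)^+=X_cx^+$ and $(Xx)^-=X_c^Tx^-$, and the map $x\mapsto(x^+;x^-)/\sqrt2$ is unitary. On real vectors, $r\mapsto r^+$ is a bijection onto $\mathbb C^{n'}$ that preserves energy norms. We may therefore construct Hermitian positive definite $U_c,V_c$ and regard queries and answers as vectors in $\mathbb C^{n'}$.

*The construction.* The final matrices will be

$$U_c=Z\widehat UZ^*+\tfrac12(I-ZZ^*),\qquad V_c=Z\widehat VZ^*+\tfrac12(I-ZZ^*),$$

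where $Z=(v_1,\dots,v_{m-1})$ has orthonormal columns. We choose the $s_\nu$ and $v_\nu$ while the algorithm runs. At the start, let $b$ be a real unit vector, let $s_1=\dots=s_J=0$, and choose $v_1,\dots,v_J$ with $v_J=b^+$.

Each later column is chosen orthogonal to the earlier columns and to all vectors queried so far. Suppose that $j$ parameters and $j$ columns have been fixed when $r$ is queried. Then $Z^*r$ is supported on the indices $\le j$. Both $Z^*r$ and $r_\perp=(I-ZZ^*)r$ are already determined.

- For a product, set $s_{j+1}=s_*$ and choose $v_{j+1}$. Since $\widehat U$ and $\widehat V$ are tridiagonal, this determines $U_cr$ and $V_cr$, which we return.
- For a round with $p'$ different shifts, apply Lemma 3.1 to these shifts. Take the resulting points as $s_{j+1},\dots,s_{j+p'}$, and choose $p'$ new columns. The leading block of $\widehat M$ of order $j+p'-1$ is now determined. Answer $(t,r)$ by $Z\tilde y+r_\perp/\cosh(t/2)$, where $\tilde y$ is the padded solution of that leading subsystem with right-hand side $Z^*r$. Since $|P_{j,j+p'}(t)|=\eta$, Lemma 3.2(2) shows that (2.1) holds for any completion of the construction.

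When the algorithm returns $\tilde x$, append one more parameter $s_l=s_*$, and choose $v_l$ orthogonal to $\tilde x^+$ as well. Finally append $J$ zero parameters, so that $m=l+J$, and complete $Z$. We have $m-1\le2J+N$, so the dimension permits all these choices.

*The error.* Since $v_l^*\tilde x^+=0$, we have $v_l^*(x^+-\tilde x^+)=\Gamma_{lJ}(i\theta)$. The Cauchy–Schwarz inequality and Lemma 3.2(1) give

$$\|x-\tilde x\|_H^2\ge\frac12\|x^+-\tilde x^+\|^2_{U_c+V_c}\ge\frac{|\Gamma_{lJ}(i\theta)|^2}{2\Gamma_{ll}(0)}\ge|\Gamma_{lJ}(i\theta)|^2 .$$

On the other hand,

$$\cos(\theta/2)\,\|x\|_H^2=\operatorname{Re}(x^*\mathscr Ax)=\operatorname{Re}(b^Tx)=\operatorname{Re}\Gamma_{JJ}(i\theta).$$

At $z=i\theta$, each of $Q_{0J},Q_{Jm},Q_{lm},Q_{0m}$ has modulus at most $1/50$. By (3.2),

$$|\Gamma_{lJ}(i\theta)|\ge0.47\,|P_{Jl}(i\theta)|,\qquad|\Gamma_{JJ}(i\theta)|\le0.54 .$$

Up to sign, $P_{Jl}$ consists of at most $k$ products from Lemma 3.1 and at most $N+1$ factors $h_{s_*}$. Hence $|P_{Jl}(i\theta)|^2\ge\frac23e^{-2k\Phi}$. Since $\frac23\cdot0.47^2/0.54>\frac14$, the theorem follows. □

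For $\theta=\pi/2$, these hard instances have positive definite $W$ and $T$, so they belong to the class treated in [1]. Theorems 2.3 and 3.3 place the best asymptotic worst-case factor per round between $e^{-\Phi}$ and $C_\theta e^{-\Phi}$. If the number of shifts is free, this gap disappears.

**Corollary 3.4.** *Let $\theta\in(0,\pi)$, $\eta\in(0,1)$ and $k\ge1$. Measure the relative $H$-norm error in the worst case over all dimensions, all systems satisfying (1.2), and all admissible answers.*

1. *Every algorithm of type $(k,p,N)$, for any $p$ and $N$, has error at least $\frac12\sqrt{\cos(\theta/2)}\,\eta^{k(1-\theta/\pi)}$.*
2. *If $p\ge\max\{1,\frac2{\pi^2}kL\log(kL)\}$, then some algorithm of type $(k,p,4kp)$ has error at most $C'_\theta\,\eta^{k(1-\theta/\pi)}$, where $C'_\theta$ depends only on $\theta$.*
3. *For $k=1$ and $\eta\to0$, an error $O(\eta^{1-\theta/\pi})$ requires $p\ge\frac2{\pi^2}L\log L-O(L)$.*

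**Proof.** Part 1 follows from Theorem 3.3, since $\Phi\le(1-\theta/\pi)L$ by (2.6).

For part 2, take the shifts of Theorem 2.3 for the tolerance $\eta^k$. Apply $k$ rounds of iterative refinement simultaneously to all the systems $M(t_j)y=b$. This produces $\eta^k$-solves. Use them in one PSS step from $x_0=0$. The bound follows from Theorem 2.3 and from (2.6) with $L$ replaced by $kL$.

For part 3, Theorem 3.3 forces the left side of (2.6) to be bounded. Hence $Le^{-\pi^2p/(2L)}=O(1)$. □

## 4. Numerical illustration

The constant in Theorem 2.3 has not been optimized, but (2.4) can be evaluated directly for any shifts. Table 1 does this for $\theta=\pi/2$ and the simple choice

$$t_j=\frac12\Big(j-\frac{p+1}2\Big),\qquad j=1,\dots,p.$$

The entries are values of the proved bound, rounded upward; they do not come from test runs. They hold for all positive semidefinite $W,T$ with $W+T$ positive definite. This includes both examples of [1] on all the meshes used there.

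**Table 1.** Guaranteed convergence factors of one PSS step.

| $p$ | $\rho$ | $\Lambda$ | $q$ for $\eta=10^{-4}$ | $q$ for $\eta=10^{-6}$ |
|---|---|---|---|---|
| 2 | 0.341 | 33 | 0.342 | 0.341 |
| 4 | 0.072 | $1.43\times10^3$ | 0.082 | 0.072 |
| 6 | 0.019 | $1.99\times10^4$ | 0.056 | 0.019 |
| 8 | 0.0062 | $1.41\times10^5$ | 0.094 | 0.0071 |

With eight shifts and $\eta=10^{-6}$, three rounds reduce the relative $H$-norm error below $10^{-6}$. At the rate $\sqrt2-1$, the same reduction takes sixteen successive solves. The column for $\eta=10^{-4}$ shows that adding shifts at a fixed spacing can worsen the bound, which is why the shifts in Theorem 2.3 depend on $\eta$.

## 5. Concluding remarks

We have extended the unconditional convergence theorem of [1] to any number of shifts and to all systems satisfying the sector condition (1.2), with an explicit bound for inexact solves. The best worst-case factor per round among deterministic algorithms is $e^{-\Phi}$ up to a constant depending only on $\theta$, and the stationary PSS method attains this order. With an unrestricted number of shifts, the best asymptotic factor is exactly $\eta^{1-\theta/\pi}$.

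The method needs up to $p$ real factorizations or preconditioners, so it is intended for parallel computation. We have not determined the exact constant for finite $p$, and the lower bound does not address randomized algorithms. Complex symmetric systems that violate (1.2) also remain outside this analysis.

## References

[1] Z. Zheng, F.-L. Huang, Y.-C. Peng, Double-step scale splitting iteration method for a class of complex symmetric linear systems, Appl. Math. Lett. 73 (2017) 91–97.

[2] Z.-Z. Bai, M. Benzi, F. Chen, On preconditioned MHSS iteration methods for complex symmetric linear systems, Numer. Algorithms 56 (2011) 297–317.

[3] D. Hezari, D.K. Salkuyeh, V. Edalatpour, A new iterative method for solving a class of complex symmetric system of linear equations, Numer. Algorithms 73 (2016) 927–955.

[4] D.K. Salkuyeh, Two-step scale-splitting method for solving complex symmetric system of linear equations, arXiv:1705.02468.

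[5] D.K. Salkuyeh, T.S. Siahkolaei, Two-parameter TSCSP method for solving complex symmetric system of linear equations, arXiv:1705.02464.

[6] B. Li, J. Cui, Z. Huang, X. Xie, A dual-parameter double-step splitting iteration method for solving complex symmetric linear equations, Appl. Math. 69 (2024) 311–337.

[7] O. Axelsson, A. Kucherov, Real valued iterative methods for solving complex symmetric linear systems, Numer. Linear Algebra Appl. 7 (2000) 197–218.

[8] O. Axelsson, M. Neytcheva, B. Ahmad, A comparison of iterative methods to solve complex valued linear algebraic systems, Numer. Algorithms 66 (2014) 811–841.

[9] D. Hezari, V. Edalatpour, D.K. Salkuyeh, Preconditioned GSOR iterative method for a class of complex symmetric system of linear equations, Numer. Linear Algebra Appl. 22 (2015) 761–776.

[10] J. Wu, X.-A. Li, Single-step triangular splitting iteration method for a class of two-by-two block linear system, arXiv:2005.09835.

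[11] D. Calvetti, E. Gallopoulos, L. Reichel, Incomplete partial fractions for parallel evaluation of rational matrix functions, J. Comput. Appl. Math. 59 (1995) 349–380.

[12] M. Berljafa, S. Güttel, Parallelization of the rational Arnoldi algorithm, SIAM J. Sci. Comput. 39 (2017) S197–S221.

[13] L. Knizhnerman, V. Druskin, M. Zaslavsky, On optimal convergence rate of the rational Krylov subspace reduction for electromagnetic problems in unbounded domains, SIAM J. Numer. Anal. 47 (2009) 953–971.

[14] L.N. Trefethen, Quantifying the ill-conditioning of analytic continuation, arXiv:1908.11097.

[15] K.Yu. Osipenko, Best methods for approximating analytic functions given with an error, Math. USSR-Sb. 46 (1983) 353–374.

[16] K.Yu. Osipenko, Heins' problem and optimal extrapolation of analytic functions prescribed with an error, Math. USSR-Sb. 54 (1986) 551–559.

[17] G. Opfer, G. Schober, Richardson's iteration for nonsymmetric matrices, Linear Algebra Appl. 58 (1984) 343–361.

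[18] E.B. Saff, V. Totik, Logarithmic Potentials with External Fields, Springer, Berlin, 1997.

[19] M.N. Guddati, V. Druskin, A. Vaziri Astaneh, Exponential convergence through linear finite element discretization of stratified subdomains, J. Comput. Phys. 322 (2016) 429–447.

[20] A.S. Nemirovsky, Information-based complexity of linear operator equations, J. Complexity 8 (1992) 153–175.
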